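# The Number of Neurons Needed by Message-Passing Networks in the Large-Graph Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing neural networks are applied to graphs much larger than themselves, and random graphs sampled from a graphon are a standard model for this situation. With normalized aggregation, a network converges to a continuous limit which only sees densities of trees. It can then neither estimate the density of triangles nor detect communities with equal expected degrees. Networks with plain sum aggregation need not converge to this limit, and when their size is unrestricted they can identify typical random graphs. In this paper we determine how many ReLU neurons are needed to go beyond the limit, for deterministic networks without node identifiers.

First, we prove a dichotomy for networks with a bounded number of rounds, on graphs with $n$ vertices and polynomial average degree. To estimate a continuous parameter uniformly over graphons bounded away from $0$ and $1$, a constant number of neurons is enough if the parameter is determined by tree densities, and $\Theta(\log n)$ neurons are necessary and sufficient otherwise. The lower bound holds for weights of any magnitude. We then show that the logarithm disappears when the graphon is drawn from a fixed prior with sufficiently regular degree distributions. In that case one finite network, with the same weights at all large sizes, estimates any given continuous parameter as well as the edge probabilities. This fails for some priors with singular degree distributions.

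## 1 Introduction

Message-passing neural networks (MPNNs; Gilmer et al., 2017) are the most common architecture for learning on graphs, yet it is not well understood what a network of a given size can compute on large inputs. Their ability to separate graphs is bounded by the Weisfeiler–Leman (WL) test (Xu et al., 2019; Morris et al., 2019). This bound says little about typical inputs, since the test identifies almost all graphs (Babai et al., 1980).

Large-graph asymptotics give a very different picture. On graphs sampled from a graphon, a fixed network with normalized aggregation converges to a continuous model (Keriven et al., 2020; Cordonnier et al., 2023). Such models cannot separate *fractionally isomorphic* graphons, which are those with the same tree densities (Grebík and Rocha, 2022; Böker et al., 2023). For instance, they give the same output on an Erdős–Rényi graph and on a balanced two-community graph with the same average degree. This is a usual argument for adding node identifiers or higher-order tensors (Keriven et al., 2021; Herbst and Jegelka, 2025).

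The first viewpoint does not restrict the size of the network, and the second does not cover the unnormalized sums used in standard architectures. Quantifying the size that a task requires, and finding networks that work at all graph sizes, are among the challenges listed by Morris et al. (2024, Challenge II.3). We address the following instance: *how many neurons does a sum-aggregation ReLU network need to estimate a given parameter of a large random graph?*

### 1.1 Contributions

Our networks are deterministic and all vertices start with the same feature. Our contributions are the following:

- We classify all continuous graphon parameters in Theorem 3.2. With a bounded number of rounds, the worst-case number of neurons is $O(1)$ for parameters determined by tree densities and $\Theta(\log n)$ for all the others. The lower bound allows arbitrary real weights that depend on $n$, so large weights cannot replace neurons.

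- We show in Theorem 4.1 that constant size is enough for every continuous parameter, and for link prediction, under a fixed *admissible* prior. Subject to a non-degeneracy condition, this covers every prior on block models, on regular graphons and on analytic kernels. In particular, fixed ReLU networks can separate fractionally isomorphic graphons.

- We show in Theorem 4.3 that admissibility cannot be dropped. For each parameter not determined by tree densities, there is one prior on which all finite networks fail.

### 1.2 Related Work

Several impossibility results follow from convergence to a limit. They concern community detection (Keriven et al., 2021), link prediction (Zhou et al., 2022) and graph classification with weighted-mean aggregation (Adam-Day et al., 2024). For sum aggregation, Adam-Day et al. (2023) prove zero-one laws on Erdős–Rényi graphs under restrictions on the network. Böker et al. (2023) prove a universal approximation theorem for normalized sums, which is in substance the constant-size half of our dichotomy.

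Random node features give universality at a fixed graph size (Abboud et al., 2021; Gonon et al., 2026), and Nerem et al. (2026) study them across sizes. Our networks have no such source of randomness.

The closest work on network size is that of Aamand et al. (2022). They simulate the WL test with polylogarithmically many parameters and prove logarithmic lower bounds for this simulation on worst-case graphs. Our lower bound concerns the estimation of one continuous parameter, to constant accuracy, on random block models.

**Origin of the techniques.** Piecewise polynomial descriptions of sum-aggregation networks were used for inexpressivity results by Rosenbluth et al. (2023). Using degrees to break symmetry goes back to Babai et al. (1980). Hajjar et al. (2021) leave a degenerate mean-field limit, in the training of wide networks, by magnifying its fluctuations once and then returning to the mean-field scale; our upper bounds apply this technique to degrees. They also use randomized power iteration (Halko et al., 2011) and the link between powers of the adjacency matrix and weakly regular partitions (Lovász and Szegedy, 2007).

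### 1.3 Organisation of the Paper and Notations

Section 2 describes the setting. Section 3 treats the worst case and Section 4 treats fixed priors. The main text gives the ideas of the proofs, and the complete arguments are in the Appendix.

We write $\odot$ for the entrywise product and $\mathrm{clip}(x)=\min(1,\max(0,x))$, which takes two ReLU neurons. For $f,g\in\mathbb R^n$ we use the normalized quantities $\langle f,g\rangle=\frac1n\sum_v f_vg_v$ and $\|f\|_p^p=\frac1n\sum_v|f_v|^p$. The matrix norms $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ are the usual ones. Constants $c,C>0$ may change from line to line.

## 2 General Setting

### 2.1 Network and Data

**Sparsity.** We fix $\alpha\in(0,1]$ and set $\ell=\lceil1/\alpha\rceil$. The sparsity level $\rho$ always ranges over $[n^{\alpha-1},1]$, and $\Delta=n\rho$ is the scale of the degrees. Thus $\Delta^\ell\ge n$. Dense graphs correspond to $\alpha=\ell=\rho=1$.

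**Random graphs.** Let $B\in[0,1]^{n\times n}$ be symmetric with zero diagonal. In $G(B,\rho)$, the edges are independent with probabilities $\rho B_{uv}$. A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. In $G(n,W,\rho)$, we draw i.i.d. uniform latent variables $x_1,\dots,x_n$ and take $B_{uv}=W(x_u,x_v)$ for $u\neq v$. We denote the adjacency matrix by $A$ and the degrees by $D_v$.

**Network.** We use sum aggregation with global readouts (Barceló et al., 2020). A network with $R$ rounds starts from $h_v^0=(1,\rho)$ and computes
$$
h_v^k=\varphi_k\Big(h_v^{k-1},\ \sum_uA_{vu}h_u^{k-1},\ \sum_uh_u^{k-1},\ \frac1n\sum_uh_u^{k-1}\Big),\qquad \Phi(G)=\varphi_{R+1}\Big(\frac1n\sum_vh_v^R\Big),
$$
where the $\varphi_k$ are feed-forward ReLU networks, with skip connections allowed. The input $\rho$ makes the scale of $W$ identifiable.

**Size.** The size of a network is the total number of ReLU neurons in $\varphi_1,\dots,\varphi_{R+1}$. Linear operations are not counted, which strengthens the lower bounds. In our upper bounds the dimension of the features does not depend on $n$.

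**Targets.** A *parameter* is a real function $F$ on graphons that is continuous for the cut distance $\delta_\square$ (Lovász, 2012). By compactness it is bounded and uniformly continuous. Matrices are identified with step graphons.

### 2.2 Classes of Graphons and Parameters

**Definition 2.1** (Noisy graphons). A graphon is *$\kappa$-noisy* if $\int W(x,y)(1-W(x,y))\,dy\ge\kappa$ for almost every $x$. It is *noisy* if this holds for some $\kappa>0$. For $0<\kappa<1/2$, we denote by $\mathcal W_\kappa$ the set of graphons with values in $[\kappa,1-\kappa]$. All of them are $\kappa/2$-noisy.

**Definition 2.2** (Tree-determined parameters). Two graphons are *fractionally isomorphic* if every tree has the same homomorphism density in both. A parameter is *tree-determined* on $\mathcal W_\kappa$ if it takes equal values on fractionally isomorphic elements of $\mathcal W_\kappa$.

**Examples.** The edge density and the moments of the degree distribution are tree-determined. The density of any graph containing a cycle, the second eigenvalue and the maximum cut density are not. To see this, compare the constant graphon $1/2$ with the two balanced two-block graphons with values $1/2\pm\gamma$, for small $\gamma>0$.

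**Definition 2.3** (Required size). Given $F$ and $\kappa$, let $N_R(\varepsilon,n,\rho)$ be the least size of a network with $R$ rounds such that
$$
\sup_{W\in\mathcal W_\kappa}\mathbb E\,\big|\Phi(G(n,W,\rho))-F(W)\big|\le\varepsilon .
$$

## 3 Every Parameter Needs Either Constant or Logarithmic Size

### 3.1 The Dichotomy

**Theorem 3.1** (Informal). *With a bounded number of rounds, $o(\log n)$ neurons can uniformly estimate only the tree-determined parameters, whereas $2\log_2n+O(1)$ neurons can estimate any parameter.*

**Theorem 3.2** (Formal version). *Fix $\alpha$, $\kappa$ and a parameter $F$.*

*(i) Suppose that $F$ is tree-determined on $\mathcal W_\kappa$. For every $\varepsilon>0$, a single network has error at most $\varepsilon$ in the sense of Definition 2.3, for all large $n$ and all $\rho$.*

*(ii) Suppose that it is not. There is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$ and every $R\ge\ell+3$, there are $c,C>0$ with*
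$$
c\log n\ \le\ N_R(\varepsilon,n,\rho)\ \le\ 2\log_2n+C
$$
*for all large $n$ and all $\rho$.*

**Remark 3.1.**

1. The lower bound holds for every fixed $R\geq1$, with $c$ depending on $R$. It already holds on block models whose number of blocks does not depend on $n$.
2. For dense graphs, four rounds are enough in the upper bound, whatever the parameter and the accuracy.

### 3.2 Smaller Networks Only See Trees

The lower bound is proved in Appendix E. Suppose that the on/off state of each neuron is constant on each block of a known partition. Every pre-activation is then a linear combination of densities of rooted forests. Such a combination either vanishes on all graphs, or is a non-zero polynomial in the parameters of a slightly finer block model. In the second case, a random perturbation of these parameters keeps the pre-activation away from zero, so that sampling noise cannot change its sign.

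We apply the same perturbations to two fractionally isomorphic graphons, using one finer scale for each round. With $N$ neurons there are only $2^{O(N)}$ polynomials to control. If $N\le c\log n$, all the scales can be chosen above the sampling noise, and the network takes the same decision on both graphons. The argument only involves signs, which is why the magnitude of the weights plays no role.

### 3.3 Logarithmic Size Is Enough

The upper bound follows from a statement which needs no latent variables.

**Proposition 3.3.** *For every parameter $F$ and all $\kappa,\varepsilon>0$ there are $C$ and $n_0$ such that the following holds. For every $\bar n$, some network with $\ell+3$ rounds and size at most $2\log_2\bar n+C$ satisfies*
$$
\mathbb E\,|\Phi(G(B,\rho))-F(B)|\le\varepsilon
$$
*for all $n_0\le n\le\bar n$, all $\rho$ and all $\kappa$-noisy matrices $B$.*

The proof is in Appendices B to D. The logarithmic part of the network computes the last few binary digits of each degree. These give vectors $s$ which behave like independent centered probes, and the network computes $A^\ell s$. Grouping vertices with similar responses gives a weakly regular partition. The parameter is then evaluated on the quotient graph, which has bounded size.

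## 4 Constant Size Is Enough under a Fixed Prior

The hard block models of Section 3 depend on $n$. We now fix the law of the graphon and ask for one network that works at all large sizes.

### 4.1 Universality of Finite Networks

The *degree law* $\mu_W$ is the law of $d(x)=\int W(x,y)\,dy$ for uniform $x$. A *prior* is the law of a jointly measurable random graphon.

**Definition 4.1** (Admissible priors). A prior is *admissible* if there is a countable set $\mathcal T\subset[0,1]$ such that, almost surely:

(i) $W$ is noisy;

(ii) $\mu_W$ has no singular continuous part;

(iii) every atom of $\mu_W$ belongs to $\mathcal T$ or is an isolated point of the support of $\mu_W$.

**Theorem 4.1** (Universality at constant size). *Let $\pi$ be an admissible prior, $F$ a parameter and $\varepsilon>0$. There are a network with $R=\ell+5$ rounds, a feed-forward ReLU network $\chi$ and an integer $n_0$ such that, for all $n\ge n_0$ and all $\rho$,*
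$$
\mathbb E\,|\Phi(G)-F(W)|\le\varepsilon\qquad\text{and}\qquad \mathbb E\,\frac1{n^2}\sum_{u\ne v}\big|\chi(h_u^R,h_v^R)-W(x_u,x_v)\big|\le\varepsilon ,
$$
*where $W\sim\pi$ and $G\sim G(n,W,\rho)$.*

**Corollary 4.2** (Separation). *Let $W_1,W_2$ be noisy graphons at positive cut distance whose degree laws have no singular continuous part. For every $\varepsilon>0$, a single network distinguishes $G(n,W_1,\rho)$ from $G(n,W_2,\rho)$ with error probability at most $\varepsilon$, for all large $n$ and all $\rho$.*

To deduce the corollary, let $\pi$ be uniform on $\{W_1,W_2\}$, let $\mathcal T$ contain the atoms of both degree laws, and take $F=\delta_\square(\cdot,W_1)$.

**Remark 4.1.**

1. Conditions (ii) and (iii) hold with $\mathcal T=\emptyset$ when the degree law is finitely supported or absolutely continuous. This includes all block models and all regular graphons. It also includes real-analytic kernels, for which $d$ is constant or has an almost everywhere non-zero derivative.
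2. When $\rho\le1/2$, replacing $(W,\rho)$ by $(W/2,2\rho)$ shows that condition (i) only requires $d$ to be bounded away from zero.
3. The theorem does not contradict the convergence results of Section 1.2. Its network reacts to a change of one unit in a degree, which a fixed network with normalized aggregation cannot do as $n\to\infty$.

The proof is in Appendix F. A finite ReLU network cannot read the last digits of every degree. It can, however, select the vertices whose degree is within a bounded distance of a threshold, and weight them by a finite difference of high order. This cancels the mean of the weights to any polynomial accuracy. Only a vanishing fraction of the vertices is selected. Admissibility ensures that finitely many thresholds select representatives of most vertex types, and this is enough to build a regular partition.

### 4.2 Failure for Singular Degree Laws

**Theorem 4.3.** *Suppose that $F$ is not tree-determined on $\mathcal W_\kappa$. There are $\varepsilon_0>0$ and a prior on $\mathcal W_\kappa$, with almost surely singular degree laws, such that for all $R$ and $N$,*
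$$
\liminf_{n\to\infty}\ \inf_{\rho}\ \inf_\Phi\ \mathbb E\,|\Phi(G)-F(W)|\ge\varepsilon_0 .
$$
*The last infimum is over networks with $R$ rounds and size at most $N$.*

The prior is obtained by continuing the perturbations of Section 3.2 through infinitely many scales (Appendix E).

## 5 Conclusion

Fractional isomorphism remains the limit of sum-aggregation ReLU networks in the worst case until their size reaches order $\log n$, at which point every continuous parameter can be estimated. Under an admissible prior this limit is passed at constant size.

Three questions remain open. Our lower bound deteriorates with the number of rounds, and we do not know whether $\Omega(\log n)$ holds uniformly in $R$. We also do not know whether Corollary 4.2 extends to all pairs of graphons. Finally, our results concern the existence of weights, and do not say whether gradient descent finds them.

# Appendix

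## A Notations and Useful Preliminary Results

We set $a=A/\Delta$ and $b=B/n$. The matrix $b$ is a contraction for $\|\cdot\|_2$ and $\|\cdot\|_\infty$. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$. This notion, like $o(1)$, $O_P$ and $o_P$, is uniform in $\rho$. For symmetric $X$, the spectral theorem and Hölder's inequality give
$$
\|Xf\|_2\le\|f\|_2^{1-1/\ell}\,\|X^\ell f\|_2^{1/\ell}.\tag{A.1}
$$

**Concentration.** Uniformly in $B$, w.h.p.,
$$
\|a-b\|_{\rm op}\le C\Delta^{-1/2},\qquad \max_vD_v\le2\Delta .\tag{A.2}
$$
The first bound is Theorem 5.2 of Lei and Rinaldo (2015), which applies to independent edges with probabilities at most $\Delta/n$ when $\Delta\ge\log n$. The second is Bernstein's inequality.

In $G(n,W,\rho)$, we have $\delta_\square(B,W)\to0$ in probability, uniformly in $W$ (Lovász, 2012, Lemma 10.16). If $W$ is $\kappa$-noisy, then $B$ is $\kappa/2$-noisy w.h.p., by Hoeffding's inequality.

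Let $g:[0,1]\to[0,1]$ be measurable, and write $g(x)=(g(x_v))_v$. Bernstein's inequality, conditionally on $x_v$, and a union bound show that w.h.p.
$$
\max_v\Big|(a\,g(x))_v-\int W(x_v,y)g(y)\,dy\Big|\le\Delta^{-1/3},\qquad\Big|\langle g(x),1\rangle-\int g\Big|\le\Delta^{-1/3}.\tag{A.3}
$$
This is uniform in $W$ and $g$, and also holds with $b$ in place of $a$.

**Rooted forests.** A *weighted graph* $H$ has labelled vertices, real vertex weights summing to one, and symmetric real edge weights, with loops allowed. Let $T$ be a forest with one root, whose other vertices are labelled. For a vertex $v$ of $H$, we define
$$
t(T;H,v)=\sum_\phi\ \prod_{i\ne\text{root}}\text{weight}(\phi(i))\prod_{ii'\in E(T)}\text{weight}(\phi(i),\phi(i')),
$$
where $\phi$ ranges over the label-preserving maps sending the root to $v$. For a graphon with a labelled measurable partition, the sum becomes an integral.

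We view $G$ as a weighted graph with vertex weights $1/n$, edge weights $A_{uv}/\rho$ and labels inherited from the $x_v$. Applying (A.2) and (A.3) from the leaves upwards gives, w.h.p.,
$$
\max_v|t(T;G,v)-t(T;W,x_v)|\le C_T\Delta^{-1/3}.\tag{A.4}
$$

**Local estimates.** Let $X$ be a sum of independent Bernoulli variables, with mean $m$ and variance $\sigma^2\ge1$. Let $\gamma_{m,\sigma}$ be the density of $\mathcal N(m,\sigma^2)$. For all integers $k$, $r\geq1$ and $q\geq2$,
$$
\Big|\sum_{i=0}^r(-1)^i\binom ri\mathbb P(X=k+i)\Big|\le C_r\sigma^{-r-1},\qquad \Big|\mathbb P(X\equiv k\bmod q)-\frac1q\Big|\le e^{-8\sigma^2/q^2},\tag{A.5}
$$
$$
|\mathbb P(X=k)-\gamma_{m,\sigma}(k)|\le C\sigma^{-2}.\tag{A.6}
$$
The bounds (A.5) follow by Fourier inversion from $|\mathbb Ee^{i\theta X}|\le e^{-\sigma^2(1-\cos\theta)}$. The bound (A.6) is Platonov's local limit theorem, with a universal constant (see Pitman, 1997).

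## B Soft Partitions

For an integer $M\ge1$, consider the ReLU network
$$
\mathrm{div}_M(X,Y)=\frac1M\sum_{i=1}^{M^2}\big[\mathrm{clip}(MX-iY+1)-\mathrm{clip}(-MX-iY+1)\big].
$$
If $Y\ge1$, at most one summand is not an integer, and $\mathrm{div}_M(X,Y)$ is within $1/M$ of the projection of $X/Y$ on $[-M,M]$.

A *soft partition* is a family of non-negative vectors $q_1,\dots,q_K\in\mathbb R^n$ with $\sum_cq_c=1$. We write $\bar q_c=\langle q_c,1\rangle$, and omit empty classes when dividing by $\bar q_c$. Define
$$
\mathcal V=\Big\{\sum_cq_c\odot g_c:\ \|g_c\|_\infty\le2,\ \langle q_c,g_c\rangle=0\Big\},\qquad
\Xi=\sup_{f\in\mathcal V}\|bf\|_1,\qquad \Xi'=\frac1n\sum_v\sup_{f\in\mathcal V}|(bf)_v| .
$$
Every $f\in\mathcal V$ has $\|f\|_\infty\le2$, and $\Xi\le\Xi'\le2$.

**Lemma B.1** (Building a partition). *Given a finite list of vertex features, one round computes a soft partition such that, for each feature $z$ of the list and each $f\in\mathcal V$,*
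$$
|\langle z,f\rangle|\le5M^{-1/2}(1+\|z\|_2).
$$
*This round and the number of classes depend only on $M$ and on the length of the list.*

*Proof.* For each $z$, the mean readout of $|z|$ gives $Y=1+\|z\|_1$. Let $y_v=\mathrm{div}_M(z_v,Y)$. At most a fraction $1/M$ of the vertices have $|z_v|>MY$, so the Cauchy–Schwarz inequality gives
$$
\|z-Yy\|_1\le Y/M+\|z\|_2/\sqrt M .
$$
The values $y_v$ for all the features form a point of a cube. Evaluate at this point the nodal hat functions of a triangulation of the cube, chosen so that their supports have diameter at most $1/M$. These functions are continuous and piecewise linear, hence ReLU networks (Arora et al., 2018), and they define the $q_c$.

On the support of each $q_c$, the vector $y$ is within $1/(2M)$ of a constant. Therefore $|\langle y,f\rangle|\le1/M$, and $|\langle z,f\rangle|\le Y/M+2\|z-Yy\|_1$, which gives the claim. ∎

**Lemma B.2** (Reading out). *For every parameter $F$ and $\varepsilon>0$ there is $\eta>0$ with the following property. For every $K$, there are one further round, an output map with $|\Phi|\le\sup|F|$, and a decoder $\chi$ with values in $[0,1]$ such that, for large $n$ and on the event (A.2):*

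*(i) if $\Xi\le\eta$, then $|\Phi(G)-F(B)|\le\varepsilon$;*

*(ii) $n^{-2}\sum_{u,v}|\chi(h_u,h_v)-B_{uv}|\le\Xi'+3\varepsilon$.*

*Proof.* Let $\bar B$ be the step graphon with block masses $\bar q_c$ and edge masses $\langle q_c,bq_{c'}\rangle$. To overlay it with $B$, split each vertex $v$ into pieces $(v,c)$ of mass $q_c(v)/n$. To a test function $g=(g_c)$ on the pieces, bounded by one, we associate
$$
\bar g=\sum_cq_c\odot g_c,\qquad \tilde g=\sum_cq_c\,\langle q_c,g_c\rangle/\bar q_c .
$$
Then $\bar g-\tilde g\in\mathcal V$. The bilinear forms of $B$ and $\bar B$ at $(g,g')$ are $\langle\bar g,b\bar g'\rangle$ and $\langle\tilde g,b\tilde g'\rangle$. Hence $\delta_\square(B,\bar B)\le2\Xi$. We choose $\eta$ so that $\Xi\le\eta$ implies $|F(B)-F(\bar B)|\le\varepsilon/2$.

In one round, each vertex obtains $\bar q_c$, $(Aq_c)_v$ and $\Delta$, the latter as the sum of the feature $\rho$. Using $\mathrm{div}$, it approximates $(aq_c)_v\in[0,2]$ and the products $q_c(v)(aq_{c'})_v$ to any fixed accuracy. Pooling gives the block masses and the edge masses of $\bar B$, up to this accuracy plus $\|a-b\|_{\rm op}=o(1)$. Now $F(\bar B)$ is a continuous function of these finitely many numbers, which range over a compact set. Extending it continuously and approximating it by a ReLU network proves (i).

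For (ii), let $\tilde B_{uv}=\sum_cq_c(u)(bq_c)_v/\bar q_c$. For a vector $g$ bounded by one, taking $g_c=g$ above gives
$$
\frac1n\sum_ug_u(B_{uv}-\tilde B_{uv})=(b(g-\tilde g))_v .
$$
The mean of $|B_{uv}-\tilde B_{uv}|$ is thus at most $\Xi'$. Replacing the denominators $\bar q_c$ by $\max(\bar q_c,\varepsilon/K)$ costs at most $\varepsilon$ in mean. Replacing $b$ by $a$ then costs at most $K\|a-b\|_{\rm op}=o(1)$. The resulting expression is a continuous function of bounded quantities which $u$ and $v$ hold to any fixed accuracy. We approximate it within $\varepsilon$ and clip. ∎

## C Functions of the Degrees as Probes

**Lemma C.1** (Walk counts). *The matrix $H=a^{2\ell}$ satisfies $\mathbb EH_{vw}^2\le C_\ell/n^2$ for all $v,w$ and all $B$.*

*Proof.* Since $H$ is positive semi-definite, it is enough to treat $v=w$. Expand $\mathbb E[((A^{2\ell})_{vv})^2]$ over pairs of closed walks of length $2\ell$ from $v$. There are at most $C_\ell$ shapes of such pairs. If the union of the walks has $k$ edges and $m$ vertices other than $v$, the shape contributes at most $n^m\rho^k=\Delta^kn^{m-k}$. We have $m\le k\le4\ell$.

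- If $k\ge m+2$, the contribution is at most $\Delta^{4\ell}/n^2$.
- If $k=m$, the union is a tree. Each edge is used at least twice, so the contribution is at most $\Delta^{2\ell}$.
- If $k=m+1$, the union has one cycle. The edges that a closed walk uses an odd number of times form either this cycle or the empty set. If the set is empty for one of the walks, then $k\le3\ell$. Otherwise each edge is used an even number of times in total, and $k\le2\ell$. The contribution is at most $\Delta^{3\ell}/n$.

Since $\Delta^\ell\ge n$, each contribution is at most $\Delta^{4\ell}/n^2$. ∎

**Proposition C.2.** *Fix $B$. Let $\psi_1,\dots,\psi_J:\mathbb Z\to[-1,1]$ have disjoint supports, and set $s^j_v=\psi_j(D_v)$ and $z^j=A^\ell s^j$. Let $p_v\in[0,1]$, $e_v\geq0$ and $\Lambda=\sum_vp_v>0$. Assume that:*

*(H1) conditionally on the values of any $4\ell+1$ or fewer edges at $v$, we have $|\mathbb Es_v^j|\le n^{-10}$ and $|\mathbb E(s_v^j)^2-p_v|\le e_v$;*

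*(H2) $\sum_ve_v\le\Lambda/J$ and $\max_vp_v\le\Lambda/J$.*

*Let $\mathcal V_J$ be the set of $f$ such that $\|f\|_\infty\le2$ and $|\langle z^j,f\rangle|\le5J^{-1/2}(1+\|z^j\|_2)$ for all $j$. Then*
$$
\mathbb E\sup_{f\in\mathcal V_J}\sum_vp_v(a^\ell f)_v^2\le C_\ell(1+\Lambda)J^{-1/2}.
$$

*Proof.* Let $\Gamma=\frac1J\sum_js^j(s^j)^\top-\mathrm{diag}(p)$. We have
$$
\|a^\ell\Gamma a^\ell\|_F^2=\sum_{v_1,v_2,v_3,v_4}H_{v_4v_1}H_{v_2v_3}\Gamma_{v_1v_2}\Gamma_{v_3v_4}.
$$
Expand the two entries of $H$ into walks. A pair of walks spans at most $4\ell+2$ vertices, including $v_1,\dots,v_4$. Condition on all the edges between these vertices. The weights of the walks are then fixed and non-negative, and the degrees of these vertices are independent. We bound the absolute value of the conditional expectation of $\Gamma_{v_1v_2}\Gamma_{v_3v_4}$ as follows, where $v\ne w$.

- If some vertex occurs exactly once among the $v_i$, the bound is $n^{-10}$.
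- For $\Gamma_{vv}\Gamma_{ww}$, it is $e_ve_w$.
- For $\Gamma_{vw}^2$, it is $(p_v+e_v)(p_w+e_w)/J$, because the supports are disjoint.
- For $\Gamma_{vv}^2$, it is $(p_v+e_v)/J+p_v^2$, because $\frac1J\sum_j(s_v^j)^2\le1/J$.

Condition (H2) implies $J\le n$, and shows that these bounds sum to at most $C(1+\Lambda)^2/J$. Summing over the walks and applying Lemma C.1, we obtain
$$
\mathbb E\|a^\ell\Gamma a^\ell\|_F^2\le\frac{C(1+\Lambda)^2}{Jn^2}.
$$
The same conditioning with a single walk gives $\mathbb E\,(s^j)^\top Hs^j\le C(1+\Lambda)/n$.

For $f\in\mathcal V_J$, using $\Delta^\ell\ge n$, we have
$$
\sum_vp_v(a^\ell f)_v^2=\frac{n^2}{J\Delta^{2\ell}}\sum_j\langle z^j,f\rangle^2-f^\top a^\ell\Gamma a^\ell f
\le\frac{50}{J^2}\sum_j\big(1+n(s^j)^\top Hs^j\big)+4n\|a^\ell\Gamma a^\ell\|_F .
$$
The right-hand side does not depend on $f$, and its expectation satisfies the required bound. ∎

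## D Proof of the Upper Bounds: Proposition 3.3 and Theorem 3.2

**Proof of Proposition 3.3.** Let $J$ be a power of two. In the first round, each vertex starts from $X=D_v$ and applies
$$
X\leftarrow X-2^i\,\mathrm{clip}(X-2^i+1)\qquad\text{for } i=\lfloor\log_2\bar n\rfloor,\dots,\log_2(2J).
$$
This computes $D_v\bmod2J$ with at most $2\log_2\bar n$ neurons. With $O(J)$ more neurons, the vertex computes
$$
s_v^j=\mathbf 1[D_v\equiv2j]-\mathbf 1[D_v\equiv2j+1]\pmod{2J},\qquad 1\le j\le J.
$$
The next $\ell$ rounds compute the $z^j$. We then apply Lemma B.1 with $M=J$, so that $\mathcal V\subset\mathcal V_J$, and finally Lemma B.2. This takes $\ell+3$ rounds, and only the first depends on $\bar n$.

The conditional variances in (H1) are at least $\kappa\Delta-\ell-1$. By (A.5), the hypotheses of Proposition C.2 hold for large $n$ with $p_v=1/J$ and $e_v=n^{-10}$. Hence $\mathbb E\sup_{f\in\mathcal V}\|a^\ell f\|_2^2\le CJ^{-1/2}$. By (A.1),
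$$
\Xi\le2\sup_{f\in\mathcal V}\|a^\ell f\|_2^{1/\ell}+2\|a-b\|_{\rm op}.
$$
Taking $J$ and then $n_0$ large makes $\mathbb P(\Xi>\eta)$ arbitrarily small, uniformly in $B$ and $\rho$. Since $\Phi$ and $F$ are bounded, Lemma B.2 with accuracy $\varepsilon/2$ concludes the proof. ∎

**Upper bound in Theorem 3.2(ii).** For $W\in\mathcal W_\kappa$, the matrix $B$ is $\kappa/4$-noisy w.h.p., and $F(B)-F(W)\to0$ in probability, uniformly in $W$. Proposition 3.3 with $\bar n=n$ gives the bound. ∎

**Proof of Theorem 3.2(i).** The set $\mathcal W_\kappa$ is compact for $\delta_\square$, and tree densities are continuous. By the Stone–Weierstrass theorem, $F$ is within $\varepsilon/2$ of a polynomial in finitely many tree densities on this set. A tree density of the weighted graph $G$ is computed by finitely many multiplications by $a$, entrywise products and one mean. On the event (A.2), all the quantities involved are bounded. A fixed network therefore approximates them, as in Lemma B.2. We truncate its output to the range of $F$ and conclude with (A.4). ∎

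## E Proof of the Lower Bounds: Theorem 3.2(ii) and Theorem 4.3

We use two published results.

- Two fractionally isomorphic graphons can be approximated arbitrarily well, in cut distance, by two fractionally isomorphic finite graphs (Hladký and Hng, 2023). Such graphs have equitable partitions with the same class sizes and the same degrees between classes.
- If $Q\neq0$ is a polynomial of degree at most $\omega$ on $[0,1]^p$, the set $\{|Q|\le\delta\|Q\|_\infty\}$ has measure at most $4p\,\delta^{1/\omega}$ (Brudnyi and Ganzburg, 1973).

### E.1 The Random Pair of Graphons

Take two fractionally isomorphic elements of $\mathcal W_\kappa$ on which $F$ differs. Affine changes of the values preserve fractional isomorphism, because forest densities are products of tree densities. We rescale the values to $[0,1]$, apply the first result, and rescale to an interval slightly smaller than $[\kappa,1-\kappa]$. This gives two step graphons on which $F$ still differs, of the form
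$$
U_0(c,c')+E_\pm(c,\xi;c',\xi'),\qquad\text{with}\quad\int_0^1E_\pm(c,\xi;c',\xi')\,d\xi'=0.\tag{E.1}
$$
Here $c$ is one of $K_0$ classes, with the same masses for both signs, and $\xi\in[0,1]$ is the position within the class.

We now define nested random partitions of $[0,1]$ into intervals, called *blocks*. The level-$0$ blocks correspond to the classes. Their masses are drawn uniformly from a small ball of the simplex around the original masses. For $j\ge1$, each level-$(j-1)$ block is split into $j+1$ children. The first $j$ children receive independent proportions, uniform on $[\frac1{4j},\frac1{2j}]$, and the last receives the rest. There are $K_j=K_0(j+1)!$ blocks at level $j$.

Let $Z_j$ be a symmetric step function on the level-$j$ blocks, with independent entries uniform on $[-1,1]$. Given scales with $0\le\lambda_{j+1}\le\lambda_j/2$, we set
$$
U_j=U_0+\sum_{i\le j}\lambda_iZ_i,\qquad U=\lim_jU_j,\qquad W_\pm\big((x,\xi),(x',\xi')\big)=U(x,x')+E_\pm(c(x),\xi;c(x'),\xi'),
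$$
where $c(x)$ is the level-$0$ block of $x$. We identify the probability space $[0,1]^2$ with $[0,1]$. If the ball and $\lambda_1$ are small enough, continuity gives constants $F_0$ and $\varepsilon_0>0$ such that, after naming the signs suitably, we always have
$$
W_\pm\in\mathcal W_\kappa,\qquad F(W_+)\ge F_0+3\varepsilon_0,\qquad F(W_-)\le F_0-3\varepsilon_0.\tag{E.2}
$$

Let $\theta_j$ collect the first $K_0-1$ masses, the proportions drawn up to level $j$, and the entries of $U_j$ on or above the diagonal. This vector lies in a unit cube. If $\lambda_j>0$, its density is at most $C_j\lambda_j^{-K_j^2}$. In this appendix, $C_j\geq1$ depends on $j$ and on the level-$0$ construction, but not on the scales, the network, $n$ or $\rho$. We view $\theta_j$ as a weighted graph on the level-$j$ blocks, each labelled by its parent.

### E.2 Forest Combinations Are Null or Detectable

A *level-$j$ combination* $Q$ is a linear combination of rooted forests with $j$ non-root vertices, labelled by level-$(j-1)$ blocks. We evaluate $Q(H,v)$ by linearity from $t(T;H,v)$. Forests with fewer vertices are included, by adding isolated vertices and summing over their labels. We call $Q$ *null at $c$* if $Q(H,v)=0$ for every weighted graph $H$ and every vertex $v$ with label $c$.

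**Lemma E.1.** *Let $i$ be a child of $c$. The polynomial $Q_i:\theta_j\mapsto Q(\theta_j,i)$ has degree at most $\omega_j=j(j+2)$, and it is zero only if $Q$ is null at $c$. Moreover, up to a combination that is null at $c$, the coefficients of $Q$ have $\ell^1$ norm at most $C_j\|Q_i\|_\infty$.*

*Proof.* A block mass is a product of $j+1$ affine factors and a forest has at most $j$ edges, which gives the degree.

Suppose that $Q(H,v)\ne0$, where $v$ has label $c$. Regard this quantity as a polynomial in unconstrained vertex and edge weights of $H$. It is non-zero and homogeneous of degree $j$ in the vertex weights. Choose one of its monomials, and set to zero the vertex weights that do not occur in it. The polynomial stays non-zero, and now involves at most $j+1$ vertices, including $v$.

Each label has $j+1$ children, so these vertices embed in the level-$j$ blocks, preserving labels and sending $v$ to $i$. The corresponding polynomial on the level-$j$ blocks is therefore non-zero. By homogeneity, it stays non-zero on the hyperplane where the masses sum to one. The parameters $\theta_j$ cover a relatively open subset of this hyperplane, so $Q_i\ne0$.

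The map $Q\mapsto Q_i$ is thus injective modulo null combinations. The last claim follows from the equivalence of norms in finite dimension. ∎

### E.3 The Two Graphs Have the Same Activation Pattern

**Lemma E.2.** *Draw $G^\pm\sim G(n,W_\pm,\rho)$ with the same latent variables. Fix $R$ and $j_0\ge0$. For every network with $R$ rounds and size $N$,*
$$
\mathbb P\big(\mathbf 1[\Phi(G^+)>F_0]\ne\mathbf 1[\Phi(G^-)>F_0]\big)\le\sum_{j=j_0+1}^{j_0+R+1}C_j\,2^{NK_j}\lambda_j^{-K_j^2}\big(\lambda_{j+1}+\Delta^{-1/3}\big)^{1/\omega_j}+o(1).
$$
*The term $o(1)$ is uniform in the network and in the scales.*

*Proof.* We regard $\varphi_{R+1}$ as a last round, evaluated at every vertex, and append to it a neuron with pre-activation $\Phi-F_0$. A neuron is *on* if its pre-activation is positive. We associate round $k$ with level $j=j_0+k$.

*Step 1: the possible pre-activations.* Prescribe the states of the neurons of the rounds before $k$, as a function of the level-$(j-1)$ block. Each of these rounds then applies to its inputs an affine map that depends only on the label of the vertex. Aggregation acts on forests as follows:

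- a neighbor sum attaches a new root to the old one and multiplies by $\Delta$;
- a global mean adds a new isolated root;
- a global sum does the same and multiplies by $n$.

In each case the old root becomes a labelled vertex.

Now choose a level-$j$ block $i$ and a neuron of round $k$, and prescribe the states on block $i$ of the preceding neurons of that round. On any graph where the prescribed states are the true ones, the pre-activation of this neuron at a vertex $v$ of block $i$ equals $Q(G,v)$, for a level-$j$ combination $Q$. Its coefficients depend only on the network, on $n$ and $\rho$, and on these choices. There are at most $C_j2^{NK_{j-1}+N}\le C_j2^{NK_j}$ resulting pairs $(Q,i)$, and this family is deterministic.

*Step 2: comparison with the block model.* By (E.1), the operators of $W_\pm$ and $U$ agree on functions that do not depend on $\xi$. Labels do not depend on $\xi$, so the rooted forest densities of $W_\pm$ are those of $U$. Moreover, $\|U-U_j\|_\infty\le2\lambda_{j+1}$.

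We apply (A.4), conditionally on $W_\pm$, to the finitely many forests of each relevant level, and then use Lemma E.1. This shows that w.h.p., for all $Q$, all $i$ and all vertices $v$ of block $i$,
$$
|Q(G^\pm,v)-Q_i(\theta_j)|\le C_j\big(\lambda_{j+1}+\Delta^{-1/3}\big)\|Q_i\|_\infty.\tag{E.3}
$$

*Step 3: no pre-activation is close to a tie.* Call a pair of Step 1 *bad* if $Q_i\ne0$ and $|Q_i(\theta_j)|$ is at most the right-hand side of (E.3). The Brudnyi–Ganzburg inequality, the bound on the density of $\theta_j$ and a union bound show that the probability of a bad pair, at any of the levels considered, is at most the sum in the statement.

*Step 4: induction.* Assume that (E.3) holds and that no pair is bad. We claim that the state of each neuron of round $k$ depends only on the level-$j$ block of the vertex, and is the same in $G^+$ and $G^-$. Proceed through the neurons in order. By the induction hypothesis, the pre-activation on block $i$ is given by the same $Q$ in both graphs. If $Q_i=0$, it vanishes in both. Otherwise it has the sign of $Q_i(\theta_j)$ in both. Applying the claim to the appended neuron concludes the proof. ∎

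### E.4 Choice of the Scales

Let $W$ be $W_+$ or $W_-$ with equal probability. By (E.2), when the two decisions in Lemma E.2 agree, the error is at least $3\varepsilon_0$ on one of the two graphs. If they agree with probability $1-o(1)$, we thus have
$$
\mathbb E|\Phi(G)-F(W)|\ge\big(\tfrac32-o(1)\big)\varepsilon_0.\tag{E.4}
$$

**Lower bound in Theorem 3.2(ii).** Take $j_0=0$. Define $\zeta_{R+2}=\alpha/3$ and $\zeta_j=\zeta_{j+1}/(3\omega_jK_j^2)$ for $j\le R+1$. Set $\lambda_j=n^{-\zeta_j}$ for $j\le R+1$ and $\lambda_j=0$ afterwards. For large $n$ these scales are allowed, and $W_\pm$ are block models with a bounded number of blocks.

We have $\lambda_{j+1}+\Delta^{-1/3}\le2n^{-\zeta_{j+1}}$, so the $j$-th term in Lemma E.2 is at most $C_j2^{NK_j}n^{-2\zeta_jK_j^2}$. If $N\le\zeta_1\log_2n$, this is at most $C_jn^{-\zeta_jK_j^2}=o(1)$. By (E.4), every such network has error at least $\varepsilon_0$ on some element of $\mathcal W_\kappa$, for large $n$. ∎

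**Proof of Theorem 4.3.** Choose positive scales recursively, independently of $n$, so that
$$
C_j2^{jK_j}\lambda_j^{-K_j^2}\lambda_{j+1}^{1/\omega_j}\le2^{-j}.
$$
For every $j_0\ge N$, the bound of Lemma E.2 has limit superior at most $2^{-j_0}$. Since $j_0$ is arbitrary, (E.4) holds, uniformly in $\rho$ and in the network. Finally, the degree law is carried by $K_j$ intervals of length $4\lambda_{j+1}$, and $K_j\lambda_{j+1}\to0$. It is therefore singular. ∎

## F Proof of Universality at Constant Size: Theorem 4.1

### F.1 The Networks

Let $r=\lceil20/\alpha\rceil$, and let $\psi(k)=2^{-r}(-1)^k\binom rk$ for $0\le k\le r$, with $\psi=0$ elsewhere. Enumerate $\mathcal T$ and the open intervals with rational endpoints. Let $(t_i)$ be an i.i.d. uniform sequence in $[0,1]$, which we fix at the end of the proof.

The network of index $M$ uses the first $M$ members of each of these three lists. Each member defines a threshold $\tau$ and a factor $\beta$.

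- For a number $t$, we set $\tau=t\Delta$ and $\beta=1$.
- For an interval $(t_-,t_+)$, we set $w_v=\mathrm{clip}(D_v-t_-\Delta)-\mathrm{clip}(D_v-t_+\Delta)$, $\beta=\langle w,1\rangle$ and $\tau=\langle w,D\rangle/\beta$, with $\tau=0$ if $\beta=0$.

After three rounds, each vertex knows $\beta$, $\beta D_v$ and $\beta\tau$. Indeed, $\beta D_v$ is the neighbor sum of the constant feature $\beta$, and for an interval $\beta\tau=\langle Aw,1\rangle$.

For $i\in\frac12\mathbb Z$, let $S_i(v)=\mathrm{clip}(M(\beta D_v-\beta\tau-i\beta))$. For $|i|\le M$, the third round computes the features
$$
\sum_{k=0}^r\psi(k)\big(S_{i+k}(v)-S_{i+k+1}(v)\big).
$$
If $M\beta\ge4$ and $\tau+i$ is at distance at least $1/4$ from $\mathbb Z$, this feature equals $\psi(D_v-\lceil\tau+i\rceil)$. Consequently,
$$
\text{if }M\beta\ge4,\text{ the features include }\psi(D-k)\text{ for every integer }k\text{ with }|k-\tau|\le M-1.\tag{F.1}
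$$
The next $\ell$ rounds multiply all these features by $A^\ell$. We then apply Lemma B.1 with parameter $M$, and finally Lemma B.2. This takes $\ell+5$ rounds.

### F.2 Every Set of Types Is Probed

**Lemma F.1.** *Let $W$ satisfy the conditions of Definition 4.1, and let $\Omega\subset[0,1]$ have positive measure. For almost every $(t_i)$ and every $\delta>0$, there is $M_0$ such that the following holds for each $M\ge M_0$ and all large $n$, uniformly in $\rho$. With probability at least $1-\delta$,*
$$
\sup_{f\in\mathcal V}\ \min_{v:\,x_v\in\Omega}|(b^\ell f)_v|\le\delta .
$$

*Proof.* Constants may depend on $W$, $\Omega$ and the point $t$ chosen below. Write $\mu=\mu_W$, and let $\mu_\Omega\le\mu$ be the image under $d$ of the Lebesgue measure on $\Omega$.

*Step 1: choice of a degree value.* If $\mu_\Omega$ has an atom $t$, we set $\nu=0$. Otherwise $\mu_\Omega$ is absolutely continuous and non-zero. By the Lebesgue differentiation theorem, there is then a set of positive measure on which both $\mu_\Omega$ and $\mu$ have a finite positive density. Almost surely some $t=t_i$ lies in this set, and we set $\nu=1$. In both cases,
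$$
ch^\nu\le\mu_\Omega([t-h,t+h])\le\mu([t-h,t+h])\le Ch^\nu\qquad\text{for }0<h\le1.\tag{F.2}
$$
We define $\Lambda_0=n\Delta^{-(1+\nu)/2}$, so that $\Lambda_0\ge n/\Delta\ge1$.

*Step 2: choice of a threshold.* Let $m_v$ and $\sigma_v^2$ be the mean and variance of $D_v$ given the latent variables, and let $y_v=(m_v-\Delta d(x_v))/\sqrt\Delta$. Then $\mathbb E[y_v^2\mid x_v]\le2$. Since $W$ is noisy, w.h.p. $c\Delta\le\sigma_v^2\le\Delta$ for all $v$.

We claim that one of the listed thresholds, and an integer $k$ depending only on the latent variables, satisfy
$$
\beta\ge c\ \text{ w.h.p.},\qquad\tau-k=O_P(1),\qquad y:=(k-t\Delta)/\sqrt\Delta=O_P(1).\tag{F.3}
$$
If $t$ is a listed number, we take $k=\lfloor t\Delta\rfloor$.

Otherwise $t$ is an isolated atom. Take a rational interval around $t$ whose closure meets the support of $\mu$ only at $t$. By (A.3), w.h.p. $w$ is the indicator of $V_t=\{v:d(x_v)=t\}$ and $\beta\ge\mu(\{t\})/2$. Let $k$ be the integer part of the average of $m_v$ over $V_t$. The conditional variance of $\sum_{v\in V_t}D_v$ is at most $2n^2$, so $\tau-k=O_P(1)$. The second moment bound on the $y_v$ gives $y=O_P(1)$.

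*Step 3: the weights.* Let $p_v=\big(\sum_i\psi(i)^2\big)\gamma_{m_v,\sigma_v}(k)$ and $\Lambda=\sum_vp_v$. We have
$$
(k-m_v)/\sqrt\Delta=y-y_v-\sqrt\Delta\,(d(x_v)-t).
$$
Bounding the Gaussian density by an inverse quadratic, we get w.h.p.
$$
p_v\le C\Delta^{-1/2}\,\frac{(1+y^2)(1+y_v^2)}{1+\Delta(d(x_v)-t)^2}.
$$
Summing (F.2) over dyadic shells gives $\int(1+\Delta(d(x)-t)^2)^{-1}dx\le C\Delta^{-\nu/2}$. Hence $\Lambda=O_P(\Lambda_0)$.

For a lower bound, let $V=\{v:x_v\in\Omega,\ |d(x_v)-t|\le\Delta^{-1/2}\}$. Its size is binomial, with mean at least $cn\Delta^{-\nu/2}\ge c\sqrt n$. By Chebyshev's and Markov's inequalities, with probability $1-O(L^{-2})-o(1)$, at least $\mathbb E|V|/4$ of its members have $|y_v|\le L$. If also $|y|\le L$, each of them has $p_v\ge c_L\Delta^{-1/2}$.

We can therefore choose $L$ and $c_1\in(0,1)$, independent of $M$, $n$ and $\rho$, such that with probability at least $1-\delta/2$ for large $n$,
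$$
|\tau-k|\le L\qquad\text{and}\qquad c_1\Lambda_0\le\sum_{v:\,x_v\in\Omega}p_v\le\Lambda\le\Lambda_0/c_1.\tag{F.4}
$$

*Step 4: the hypotheses of Proposition C.2.* Fix $J$, and let $\psi_j=\psi(\cdot-k-(r+1)j)$ for $1\le j\le J$. These functions have disjoint supports. We work conditionally on the latent variables.

Revealing $4\ell+1$ edges changes the mean and the variance of $D_v$ by $O(1)$. By (A.5), the conditional mean of $s_v^j$ is $O(\Delta^{-(r+1)/2})=o(n^{-10})$. By (A.6) and the smoothness of the Gaussian density, the second part of (H1) holds with $e_v=C_J/\Delta$. When $|k-m_v|>\Delta^{2/3}$, Bernstein's inequality allows us to take $e_v=n^{-10}$ instead.

By (A.3) and (F.3), w.h.p. all the remaining vertices satisfy $|d(x_v)-t|\le3\Delta^{-1/3}$. By (F.2), there are $O_P(n\Delta^{-\nu/3})$ of them. Thus
$$
\sum_ve_v=O_P(n\Delta^{-1-\nu/3})=o_P(\Lambda_0),\qquad \max_vp_v\le C\Delta^{-1/2}=o(\Lambda_0).
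$$
Outside an event of probability $o(1)$, both (H1) and (H2) therefore hold whenever the second part of (F.4) does.

*Step 5: conclusion.* Take $M_0\ge L+(r+1)J+1$, large enough that $M_0\beta\ge4$ w.h.p. For $M\ge M_0$, statement (F.1) and Lemma B.1 give $\mathcal V\subset\mathcal V_J$ on the event where $|\tau-k|\le L$ and $M\beta\geq4$.

Let $Y$ be the supremum in Proposition C.2. On the event (A.2), we have $\|a^\ell-b^\ell\|_{\rm op}\le C\Delta^{-1/2}$. On the intersection of all these events, every $f\in\mathcal V$ satisfies
$$
c_1\Lambda_0\min_{v:\,x_v\in\Omega}(b^\ell f)_v^2\le\sum_vp_v(b^\ell f)_v^2\le2Y+Cn\Delta^{-3/2}=2Y+o(\Lambda_0).
$$
For latent variables satisfying (H1), (H2) and the second part of (F.4), the conditional expectation of $Y$ is at most $C\Lambda_0/(c_1\sqrt J)$. Since $c_1$ does not depend on $J$, Markov's inequality with $J$ large concludes the proof. ∎

### F.3 End of the Proof

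Fix $W$ as in Lemma F.1, and let $\eta\in(0,1)$ be rational. Since $L^1$ is separable, there are disjoint sets $\Omega_1,\dots,\Omega_m$ of positive measure and total measure at least $1-\eta$, on each of which the rows $W(x,\cdot)$ have $L^1$ diameter at most $\eta$. By Hoeffding's inequality, the following hold w.h.p.:

- at most $2\eta n$ latent variables lie outside these sets;
- each $\Omega_i$ contains at least $n|\Omega_i|/2$ of them;
- $\|B_{\cdot v}-B_{\cdot v'}\|_1\le2\eta$ whenever $x_v$ and $x_{v'}$ lie in the same set.

For such $v,v'$ and every $g$ with $\|g\|_\infty\le2$, it follows that
$$
|(bg)_v-(bg)_{v'}|\le4\eta.\tag{F.5}
$$

Apply Lemma F.1 to each $\Omega_i$ with $\delta=\eta/m$, and (F.5) with $g=b^{\ell-1}f$. For large $M$, with probability at least $1-\eta-o(1)$, every $f\in\mathcal V$ satisfies $|b^\ell f|\le5\eta$ on all these sets. Hence $\|b^\ell f\|_2^2\le33\eta$, and (A.1) gives $\Xi\le2(33\eta)^{1/(2\ell)}$. Since $\eta$ is arbitrary, $\Xi$ tends to zero in probability when we let $n\to\infty$ and then $M\to\infty$.

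Next, apply (F.5) with $g=f$ and average over $v'$. This gives, w.h.p.,
$$
\Xi'\le8\eta+2\,\Xi/\min_i|\Omega_i|.
$$
Only countably many sets have been used. For almost every $(t_i)$, we therefore have
$$
\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_\rho\ \mathbb E[\,\Xi'\mid W]=0.\tag{F.6}
$$

The expression in (F.6) is measurable in $(W,(t_i))$. Indeed, by duality,
$$
\sup_{f\in\mathcal V}|(bf)_v|=2\sum_c\min_{u\in[0,1]}\big\langle q_c,|B_{\cdot v}-u|\big\rangle ,
$$
so the conditional expectation is jointly measurable and continuous in $\rho$.

By Fubini's theorem, we can fix a deterministic sequence $(t_i)$ for which (F.6) holds for $\pi$-almost every $W$. Since $\Xi'\le2$, the reverse Fatou lemma and dominated convergence show that (F.6) also holds after averaging over $W\sim\pi$.

Finally, apply Lemma B.2 with accuracy $\varepsilon/5$. Its tolerance on $\Xi$ does not depend on the number of classes, so we may then fix $M$ so large that $\mathbb E\,\Xi'$ is as small as needed for all large $n$ and all $\rho$. Since $\Xi\le\Xi'$, the outputs are bounded, and $F(B)-F(W)\to0$ in probability, both inequalities of Theorem 4.1 follow. ∎
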